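# Online Facility Location with Multiple Advice, without Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In online facility location with multiple advice, an algorithm receives several sets of suggested facilities before the clients arrive. For uniform opening costs and an oblivious adversary, Almanza, Chierichetti, Lattanzi, Panconesi and Re showed that a randomized algorithm can pay, in expectation, $O(\log|S|)$ times the cost of the best solution drawn from the union $S$ of the suggestions. We give a short, self-contained proof of this guarantee by changing the algorithm. Whenever Meyerson's coin lands heads, we open the suggestion closest to the client and one random suggestion near it. The analysis uses only the triangle inequality and a harmonic sum, and the logarithm multiplies only the facility cost of the benchmark.

## 1 Introduction

Facility location is a basic model for clustering data that arrive over time. Each client must be assigned at once to an open facility, and we pay both for the facilities and for the distances. With $n$ clients in adversarial order, the best possible competitive ratio is $\Theta(\log n/\log\log n)$ [Meyerson, 2001; Fotakis, 2008].

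Past data often indicate where the facilities should go, although different predictors may disagree. Almanza et al. [2021] modeled this by giving the algorithm several sets of suggested facilities, with union $S$. Their main result (Theorem 3.1 of their paper) is that, for uniform opening costs, one can achieve expected cost $O(\log|S|\cdot\mathrm{OPT}(P,S))$ on every fixed client sequence $P$. Here $\mathrm{OPT}(P,S)$ is the cost of the best solution that opens only suggested facilities.

Their algorithm, TakeHeed, embeds $S$ in a random hierarchically separated tree [Fakcharoenphol et al., 2004]. It keeps counters at the internal nodes, and descends through heavy children to choose which leaf to open. The analysis separates near clients from far ones, charges the openings to the counters, and divides the history of each optimal cluster into phases.

**Our contribution.** We prove the same guarantee, in the same model, directly in the given metric. We do so with a different algorithm, and make no new claim about TakeHeed itself.

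The proof rests on one observation. For an optimal facility $c$, count the suggestions that are closer to $c$ than every open facility. Suppose that a client much closer to $c$ than to the open facilities triggers our two openings. Then the new count is at most a uniformly random integer below the old count. In expectation this can happen at most $1+\ln|S|$ times for each $c$. All other clients are paid for by their optimal service cost.

Section 3 contains the whole proof and invokes no outside result. Section 4, which the main theorem does not need, recovers the robustness corollary of Almanza et al. by adding one instruction to the algorithm.

**Related work.** The closest work is that of Almanza et al. [2021]. We take from it the idea of measuring progress by the number of suggestions left around an optimal facility, which in their proof is the size of a subtree. They also prove a lower bound of $\Omega(\log|S|/\log\log|S|)$.

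A second approach to such guarantees goes through the linear relaxation. Multiplicative updates maintain a fractional solution with a logarithmic competitive ratio [Alon et al., 2006; Anand et al., 2022], and Lattanzi et al. [2026] show how to round fractional facility location solutions online. That approach also covers suggestions that arrive with the clients, which we do not treat. It requires a fractional algorithm and a rounding algorithm, each with its own analysis. Jiang et al. [2022] and Fotakis et al. [2025] study one prediction per client, and Peng and Tang [2026] study prescribed facility sites under random arrival order.

Our ingredients have precedents. The coin is that of Meyerson [2001]. Jiang et al. [2022] open an extra, predicted facility whenever this coin lands heads. Gupta et al. [2021] pair a greedy purchase with random ones in random-order set cover. Karger and Ruhl [2002] approach a target by sampling from balls in nearest neighbor search. The harmonic potential is the textbook tool for analyzing randomized selection [Motwani and Raghavan, 1995, Section 1.4]. To our knowledge, the algorithm and analysis that result from combining them are new.

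## 2 Preliminaries

Let $(M,d)$ be a metric space, and let $f>0$ be the cost of opening a facility. For a finite set $F\subseteq M$, let $d(x,F)=\min_{y\in F}d(x,y)$, with $d(x,\emptyset)=\infty$.

The algorithm first receives finite advice sets $S_1,\dots,S_k\subseteq M$. The points of their union $S\neq\emptyset$ are called *suggestions*. A sequence $P$ of $n\ge1$ clients in $M$ is then revealed one client at a time. The sequence is arbitrary and its length is unknown, but it is fixed independently of the algorithm's random choices. When a client arrives, the algorithm may open facilities, and must then assign the client to an open facility and pay their distance. All decisions are final. Sums over $P$ count repeated clients with multiplicity.

For a finite nonempty set $C\subseteq M$, let
$$\mathrm{cost}(C)=f|C|+\sum_{p\in P}d(p,C).$$
We write $\mathrm{OPT}(P,S)$ for the minimum of $\mathrm{cost}(C)$ over $C\subseteq S$, and $\mathrm{OPT}(P)$ for its infimum over $C\subseteq M$. In particular, $\mathrm{OPT}(P,S)$ is at most the cost of following any single advice set.

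Finally, let $H(j)=\sum_{i=1}^{j}1/i$, with $H(0)=0$. For $j\geq1$ we have $H(j)\le 1+\ln j$.

## 3 The Algorithm

Algorithm SecondOpinion maintains the set $F$ of open facilities. Opening a point that is already open has no effect and no cost.

---

**Algorithm 1** SecondOpinion. Input: the suggestions $S$

Start with $F=\emptyset$. For each client $p$:

1. Let $\delta=d(p,F)$ and $B=\{s\in S: d(p,s)<\delta/2\}$.
2. Toss a coin that lands heads with probability $\pi=\min(1,\delta/f)$.
3. On heads, open a suggestion $q$ closest to $p$ and, if $B\ne\emptyset$, a uniformly random $r\in B$.
4. Assign $p$ to the nearest open facility.

---

The first client has $\pi=1$, so step 4 is always possible. The algorithm opens only suggestions, needs no preprocessing, and evaluates $O(|S|)$ distances per client.

**Theorem 3.1.** *For every metric space, uniform opening cost $f$, fixed client sequence $P$ and nonempty $C\subseteq S$, the expected cost of SecondOpinion is at most*
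$$3H(|S|)\cdot f|C|+19\sum_{p\in P}d(p,C).$$
*In particular, for $|S|\ge 2$ it is $O(\log|S|\cdot\mathrm{OPT}(P,S))$.*

For $|S|=1$ the algorithm pays exactly $\mathrm{OPT}(P,S)$. The corresponding coefficients in Almanza et al. [2021, Section C.1] are $8\log|S|+1$ and $544\log|S|+1$. Both of ours are smaller for every $|S|\ge2$.

### 3.1 Properties of Algorithm SecondOpinion

For a suggestion $c$ and a finite set $F\subseteq M$, define the *rank* of $F$ at $c$ by
$$\rho_c(F)=\bigl|\{s\in S: d(c,s)<d(c,F)\}\bigr|.$$
The rank equals $|S|$ when $F=\emptyset$, and it never increases as $F$ grows.

The first lemma explains the two openings. The facility $q$ ensures that only points of $B$ still count towards the rank, and the facility $r$ cuts $B$ at a random position.

**Lemma 3.2.** *Let $F\subseteq M$ be finite, let $p$ be a client, and let $\delta,B,q$ be as in Algorithm 1. If $c\in S$ satisfies $\delta>6\,d(p,c)$, then $B\ne\emptyset$ and, for a uniformly random $r\in B$,*
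$$\mathbb E\bigl[H\bigl(\rho_c(F\cup\{q,r\})\bigr)\bigr]\le H\bigl(\rho_c(F)\bigr)-1.$$

*Proof.* Let $a=d(p,c)$ and $b=|B|$. Since $a<\delta/6$, we have $c\in B$, so $b\ge 1$.

*Fact 1: $b\le\rho_c(F)$.* This is clear if $F=\emptyset$. Otherwise, every $s\in B$ satisfies
$$d(c,s)<a+\delta/2<\delta-a\le d(c,F).$$

*Fact 2: every $s\in S$ with $d(c,s)<d(c,q)$ lies in $B$.* The choice of $q$ gives $d(p,q)\le a$, so $d(c,q)\le 2a$. Hence
$$d(p,s)\le a+d(c,s)<3a<\delta/2.$$

List $B$ as $s_0,\dots,s_{b-1}$ by nondecreasing distance from $c$, and suppose that $r=s_j$. A suggestion counted by $\rho_c(F\cup\{q,r\})$ lies in $B$ by Fact 2, and is strictly closer to $c$ than $s_j$ is. It is therefore one of $s_0,\dots,s_{j-1}$, so the new rank is at most $j$. Averaging over $j$,
$$\mathbb E\bigl[H\bigl(\rho_c(F\cup\{q,r\})\bigr)\bigr]\le\frac1b\sum_{j=0}^{b-1}H(j)=\frac1b\sum_{i=1}^{b}\frac{b-i}{i}=H(b)-1.$$
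Fact 1 completes the proof. ∎

We can now bound the total number $N$ of coins that land heads.

**Lemma 3.3.** *For every nonempty $C\subseteq S$,*
$$f\,\mathbb E[N]\le H(|S|)\cdot f|C|+6\sum_{p\in P}d(p,C).$$

*Proof.* Let $\Phi(F)=\sum_{c\in C}H(\rho_c(F))$. This potential starts at $H(|S|)\,|C|$, it is nonnegative, and none of its terms ever increases.

Fix a client $p$ and condition on everything before its arrival. Let $F$ and $F'$ be the sets of open facilities before and after $p$ is processed. We claim that
$$f\pi\le 6\,d(p,C)+f\,\mathbb E[\Phi(F)-\Phi(F')].\tag{1}$$
If $\delta\le6\,d(p,C)$, this follows from $f\pi\le\delta$. Otherwise, Lemma 3.2 applies to a point $c\in C$ closest to $p$. Given heads, the term of $c$ drops by at least $1$ in expectation. So $\mathbb E[\Phi(F)-\Phi(F')]\ge\pi$, and (1) holds again.

Take expectations in (1) and sum over the clients. The left sides add up to $f\,\mathbb E[N]$, and the drops in potential add up to at most $H(|S|)\,|C|$. ∎

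### 3.2 Proof of Theorem 3.1

Fix a client $p$ and condition on everything before its arrival. On heads, the algorithm pays at most $2f+d(p,q)\le 2f+d(p,C)$. Tails can occur only if $\delta<f$, and then the algorithm pays $\delta=f\pi$. The expected payment for $p$ is therefore at most $3f\pi+d(p,C)$.

Summing over the clients and applying Lemma 3.3, the expected total cost is at most
$$3f\,\mathbb E[N]+\sum_{p\in P}d(p,C)\le 3H(|S|)\cdot f|C|+19\sum_{p\in P}d(p,C).$$
For the last assertion of the theorem, choose $C$ attaining $\mathrm{OPT}(P,S)$. ∎

## 4 Robustness

When all the suggestions are poor, $\mathrm{OPT}(P,S)$ may far exceed $\mathrm{OPT}(P)$. Almanza et al. [2021, Corollary 3.1.1] handle this by simulating both TakeHeed and Meyerson's algorithm, and switching between them with the scheme of Mahdian et al. [2012].

Our algorithm already uses Meyerson's coin, so no switching is needed. Let ThirdOpinion be Algorithm 1 with one added instruction: *on heads, also open a facility at $p$.*

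**Corollary 4.1.** *Let $L\ge2$ be the least integer with $L^L\ge n$. In the model of Section 2, the expected cost of ThirdOpinion is at most*
$$4\min\Bigl\{\max\bigl(H(|S|),6\bigr)\cdot\mathrm{OPT}(P,S),\ (L+2)\cdot\mathrm{OPT}(P)\Bigr\}.$$
*For $|S|\ge2$ and $n\ge3$, this is*
$$O\Bigl(\min\Bigl\{\log|S|\cdot\mathrm{OPT}(P,S),\ \frac{\log n}{\log\log n}\cdot\mathrm{OPT}(P)\Bigr\}\Bigr).$$

*Proof.* A client now costs at most $3f$ on heads, and $\delta=f\pi$ on tails. The expected total cost is thus at most $4f\,\mathbb E[N]$, and it remains to bound $f\,\mathbb E[N]$ in two ways.

First, Lemma 3.2 allows any finite $F\subseteq M$, and an extra facility cannot increase a rank. The proof of Lemma 3.3 therefore applies unchanged, and gives the first bound.

The second bound is the standard analysis of Meyerson's algorithm [Meyerson, 2001; Fotakis, 2008], which we write with a potential. Fix a finite nonempty $C\subseteq M$, assign each client to a closest point of $C$, and discard the points that receive no client. For $c\in C$, let $\mu_c$ be the average distance from $c$ to its clients. Define
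$$\Psi(F)=\bigl|\{(c,j)\in C\times\{0,\dots,L\}: d(c,F)>L^j\mu_c\}\bigr|.$$
This potential starts at $(L+1)|C|$, and a pair that stops being counted is never counted again.

Fix a client $p$ assigned to $c$, let $a=d(p,c)$, and condition on the past. Since $a\le n\mu_c\le L^L\mu_c$, there is a least $j\in\{0,\dots,L\}$ with $a\le L^j\mu_c$. By minimality, $L^j\mu_c\le\mu_c+La$. There are two cases.

- If $d(c,F)\le L^j\mu_c$, then $f\pi\le\delta\le a+d(c,F)\le(L+1)a+\mu_c$.
- Otherwise the pair $(c,j)$ is counted. With probability $\pi$ a facility opens at $p$, and the pair stops being counted.

In both cases, with $F'$ as before,
$$f\pi\le(L+1)a+\mu_c+f\,\mathbb E[\Psi(F)-\Psi(F')].$$
Over all the clients, the terms $a$ and the terms $\mu_c$ each add up to $\sum_{p}d(p,C)$. Hence
$$f\,\mathbb E[N]\le(L+1)f|C|+(L+2)\sum_{p\in P}d(p,C)\le(L+2)\,\mathrm{cost}(C).$$
Taking the infimum over $C$ gives the second bound. Finally, $L=O(\log n/\log\log n)$ for $n\ge3$. ∎

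## 5 Conclusions

For uniform opening costs, one random suggestion per successful coin toss does the work of the tree embedding, the counters and the heavy-child descent. Our argument uses uniformity when it treats the random suggestion as no more expensive than the optimal facility. We do not know whether an equally short argument handles non-uniform costs.
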